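# Causal Bandits without a First-Stage Model: Minimax Regret When All Features Are Revealed after the Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for endogenous features usually rely on external instruments and a correct model of the first stage. We show that neither is needed in the protocol of Zhang, Chen and Singh (2022), where the learner commits to an arm and then sees its reward and the features of all arms. We assume bounded data and an exclusion restriction: given what is known at the time of choice, the structural error has the same mean on every arm. The features may otherwise be adversarial and may depend on the error in any way.

For rewards linear in $d$ features, our algorithm *ResidualIV* builds its own instruments. It has regret $O(\sqrt{dT\log N})$ over $T$ rounds against any $N$ policies, whatever the number of arms. We determine the minimax regret up to a constant factor when $2^d\le N\le 2^T$ and $T\ge d^2\ge4$. It has the same order as with exogenous features.

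For an arbitrary bounded class of structural functions whose span has dimension $D\ge2$ modulo constants, the minimax regret at large horizons is $\sqrt{\min\{D,N\}T}$ up to a factor $O(\sqrt{\log N})$. Sobolev classes keep their exogenous rate, up to the same factor, with no condition on ill-posedness. Logistic models admit no bound of the form $\mathrm{poly}(d,\log N,\log T)\sqrt T$.

## 1 Introduction

Online platforms choose products, bids and promotions many times a day, and they learn from the results as they go. Linear bandits are a standard tool for this task because their regret depends on the number of features rather than the number of arms (Abbasi-Yadkori et al., 2011). That guarantee needs exogenous features, and markets seldom supply them. A seller who expects strong demand raises its price, and a rival advertiser who expects a sale raises its bid.

Zhang, Chen and Singh (2022) brought instrumental variables to this problem. Their learner selects an arm using $k$ instruments, after which the endogenous features of the arms are revealed. They assume that the features are linear in the instruments up to noise, and they state a regret bound of $\tilde O(k\sqrt T)$.

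The first stage carries more weight here than it does offline. Two-stage least squares stays consistent when its first stage is only an approximation. A bandit algorithm that ranks arms by wrongly predicted features can suffer linear regret. Moreover, the first stage describes the conduct of sellers and rivals, which may change in response to the learner. One can avoid it by running EXP4 (Auer et al., 2002), but regret then grows with the square root of the number of arms.

We ask whether the structural equation alone is enough. Throughout, we assume bounded data, an exclusion restriction, and that the features of all arms are seen after the choice. Our contributions are as follows.

- We propose *ResidualIV*, which uses each policy's accumulated first-stage residual as its instrument. With linear rewards, its regret against $N$ policies is $O(\sqrt{dT\log N})$. It needs no external instrument, rank condition, stationarity or first-stage model.
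- For features and coefficients in the unit ball, with $d\ge2$, $T\ge d^2$ and $2^d\le N\le2^T$, we show that the minimax regret has order
$$\sqrt{T\log N}+\sqrt{dT\min\{\log N,\ d\log(2+T/d^2)\}}.$$
The lower bound uses exogenous instances, so endogeneity costs at most a constant factor.
- We handle large policy classes by a reduction to full-information learning. It makes $2d$ calls per round and has a worse polynomial dependence on $d$.
- For nonlinear structural functions, we show that regret at large horizons is governed by the dimension of their linear span. We also give finite-horizon results for Sobolev and logistic models.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the algorithm and its regret. Section 5 gives the reduction, Section 6 treats nonlinear models, and Section 7 applies the results to real-time bidding. Proofs are in the appendices.

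**Notation.** We write $b'x$ for the inner product, $\|x\|$ for its norm, and $\|x\|_V=\sqrt{x'Vx}$. The pseudoinverse of $V$ is $V^+$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Literature review

This paper draws on three lines of work: (i) bandits with instruments, (ii) adversarial and semiparametric bandits, and (iii) learning in partly adversarial environments.

Kallus (2018) treated arm pulls as instruments under noncompliance. Harris et al. (2022) and Yu et al. (2022) also used the learner's decisions as instruments. Della Vecchia and Basu (2023) gave an $\tilde O(\sqrt{dkT})$ regret bound with a linear first stage and relevant instruments. Zhao et al. (2024) studied pure exploration with a linear first stage. Gong and Zhang (2022) allowed kernel structural functions, assuming i.i.d. instruments and invertible covariance operators. Wang et al. (2023) studied contexts that arrive after the choice, and their regret depends on how fast the mean of those contexts can be learned. The feedback in these papers differs from ours. We use the features of unchosen arms, and in exchange we do not restrict how features are generated.

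When features are known before the choice, exponential weights with a least squares reward estimate attains $\sqrt{dT\log N}$ regret (Dani et al., 2007; Bubeck et al., 2012). We use that estimate, the variance bonus of Bartlett et al. (2008), and centering to remove a common baseline, as in Krishnamurthy et al. (2018). The estimate is biased when applied to endogenous features. Our new step is to apply it to instruments that the algorithm constructs. Controlling an accumulated error through orthogonality goes back to Blackwell (1956), and Deshpande et al. (2018) control a bias term online in a related spirit.

The closest general theory is that of Liu, Wei and Zimmert (2025), for environments with one fixed and one adversarial component. They run a full-information learner for each value of the fixed component and then compete with the correct learner. Corollary 2 uses this decomposition, and we expect that their framework could also yield that corollary. Their bound pays for the logarithm of the size of a parameter cover, about $d\log T$ here, and their algorithm solves a saddle-point problem over models. Theorem 1 avoids both costs, which is what makes the sharp rates of Section 6 possible.

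## 3 Problem Setting

Each round $t\in[T]$ has three steps.

1. The learner sees a finite arm set $\mathcal A_t$, any side information, and the arms $a_{t,1},\dots,a_{t,N}$ recommended by $N\ge2$ policies. Let $\mathcal F_t$ contain everything that has happened so far, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.
2. Nature draws features and rewards $(x_{t,a},y_{t,a})_{a\in\mathcal A_t}$ from any law depending on $\mathcal F_t$. The learner draws an arm $a_t$, independently of nature's draw given $\mathcal F_t$.
3. The learner sees the reward $y_t=y_{t,a_t}$ and the features of all arms.

External instruments, if there are any, are side information that the policies may use. Neither the learner nor the policies see the current features before choosing. The structural equation is
$$y_{t,a}=\beta_0'x_{t,a}+e_{t,a}.$$

**Assumption 1 (Bounds).** We have $\|x_{t,a}\|\le1$ and $|y_{t,a}|\le1$. The vector $\beta_0$ lies in a known closed convex set $\mathcal B$ containing $0$. Every $b\in\mathcal B$ satisfies $\|b\|\le L$ and $|b'x_{t,a}|\le1$.

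**Assumption 2 (Exclusion).** The conditional mean $\mathbb E_t[e_{t,a}]=\nu_t$ does not depend on $a$.

The baseline $\nu_t$ is unknown and may change every round. The errors may depend on the features in any way. We call an instance *exogenous* if each $e_{t,a}$ has mean zero given $\mathcal F_t$ and all features of round $t$.

The *standard case* is the one in which $\mathcal B$ is the unit ball of $\mathbb R^d$. For Section 6 we also allow features in a Hilbert space. The learner then knows an orthogonal projection $P$ of rank $d\ge1$ with $\|x_{t,a}-Px_{t,a}\|\le\varepsilon$. In $\mathbb R^d$ we take $P=I$ and $\varepsilon=0$.

Let $\mu_{t,a}=\mathbb E_t[y_{t,a}]$. The regret against policy $i$ is
$$R_T(i)=\sum_{t=1}^T(\mu_{t,a_{t,i}}-\mu_{t,a_t}).$$
The minimax regret is $R_T^*=\inf\sup\max_i\mathbb E R_T(i)$. The infimum is over learners, and the supremum is over all instances with $N$ policies that satisfy both assumptions.

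## 4 ResidualIV Algorithm

The algorithm keeps a weight $W_{t,i}$ and an instrument $b_{t,i}\in\mathcal B$ for each policy.

**Estimation.** In each round we regress the features on the instruments *across policies*. The fitted part is linear in quantities known before the choice. Its reward can therefore be estimated from one confounded observation.

**Instruments.** The residual $r_{t,i}$ has unknown reward $\beta_0'r_{t,i}$. We move the instrument in the direction of the residual, and we value the residual with the instrument in place of $\beta_0$. Over time this is nearly optimistic for every policy. The optimism costs almost nothing on average, because least squares residuals are orthogonal to the regressors.

**Execution.** We follow a policy drawn by exponential weights. Two truncations keep the updates bounded.

> **Algorithm 1: ResidualIV**
>
> **Input:** $\eta,\gamma>0$. Set $M=1/(8\eta)$, $W_{1,i}=1$ and $b_{1,i}=0$.
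>
> **For** $t=1,\dots,T$ (the index $t$ is omitted from $q,c,H,\kappa,w,J,x$):
>
> 1. Set $q_i=W_{t,i}/\sum_jW_{t,j}$ and $c_i=P(b_{t,i}-\sum_jq_jb_{t,j})$.
> 2. Set $H_{ij}=c_i'(\sum_lq_lc_lc_l')^+c_j$ and $\kappa_{ij}=H_{ij}\mathbf 1\{H_{ii}\le M^2\}$. Let $w_{ij}$ be $\kappa_{ij}$ clipped to $[-M,M]$.
> 3. Draw $J\sim q$ and play $a_{t,J}$. Observe $y_t$ and $x_i=x_{t,a_{t,i}}$ for all $i$.
> 4. Set $r_{t,i}=x_i-\sum_jq_j(1+\kappa_{ij})x_j$.
> 5. Let $b_{t+1,i}$ be the projection of $b_{t,i}+\gamma r_{t,i}$ onto $\mathcal B$.
> 6. Set $s_{t,i}=w_{iJ}y_t+b_{t+1,i}'r_{t,i}$ and $W_{t+1,i}=W_{t,i}\exp(\eta s_{t,i}+10\eta^2\kappa_{ii})$.

In the standard case a round takes $O(Nd^2+d^3)$ arithmetic operations, since the full matrix $H$ need not be formed.

### 4.1 Regret Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1]$ and let $\ell=\log(3N/\delta)$. Run Algorithm 1 with $\eta=\frac16\sqrt{\ell/(dT)}$ and $\gamma=L/(2\sqrt T)$. With probability at least $1-\delta$, every policy $i$ satisfies*
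$$R_T(i)\le26\sqrt{dT\ell}+2L\sqrt T+L\varepsilon T.$$
*The same quantity bounds $\mathbb E R_T(i)$.*

*Remark 1.* The features of unchosen arms cannot simply be dropped. Without them, the case $d=1$, $y_{t,a}=x_{t,a}$ is an ordinary $N$-armed bandit. Its minimax regret is at least $\sqrt{NT}/16$ for $T\ge N$, by Lemma 3.

For large policy classes, the costs of $d$ and $\log N$ can be separated.

**Corollary 2.** *In the standard case, under Assumptions 1 and 2,*
$$R_T^*\le Cd\sqrt{T\log(2+T/d^2)}+C\sqrt{T\log N}.$$

*Remark 2.* Consider the linear first stage of Zhang et al., $x_{t,a}=\Gamma_0'z_{t,a}+u_{t,a}$ with $z_{t,a}\in\mathbb R^k$. Assume $\mathbb E_tu_{t,a}=0$, $\|z_{t,a}\|\le1$ and $\|\Gamma_0\beta_0\|\le1$. Use the policies $\arg\max_av'z_{t,a}$, with $v$ in a $1/T$-net of the unit ball. One of them is within $2/T$ of the best arm in every round. For $T\ge2$, Corollary 2 then gives regret $O((d+\sqrt k)\sqrt{T\log T})$ against the best arms, in place of $\tilde O(k\sqrt T)$. This holds for any number of arms. For polynomially many arms and obliviously chosen instruments, $\tilde O(\sqrt{kT})$ already follows from Chu et al. (2011).

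The two upper bounds together are essentially optimal. Define
$$\Psi=\sqrt{T\log N}+\sqrt{dT\min\{\log N,\ d\log(2+T/d^2)\}}.$$

**Theorem 3.** *Consider the standard case with $d\ge2$, $T\ge d^2$ and $d\le N\le2^T$. Then $R_T^*\le C\Psi$, and*
$$R_T^*\ge c\Psi\quad\text{if }N\ge2^d,\qquad R_T^*\ge\frac{c\Psi}{\sqrt{\log d}}\quad\text{if }N<2^d.$$
*Both lower bounds hold even if nature is restricted to exogenous instances.*

Theorem 1 rests on two lemmas, both under Assumptions 1 and 2. Write $\mu_{t,i}=\mu_{t,a_{t,i}}$ and $\bar\mu_t=\sum_iq_i\mu_{t,i}$. Let
$$s^0_{t,i}=w_{iJ}y_t+\beta_0'r_{t,i}$$
be the score we would use if $\beta_0$ were known.

**Lemma 1 (Optimism for each policy).** *For every $i$,*
$$\left|\mathbb E_ts^0_{t,i}-(\mu_{t,i}-\bar\mu_t)\right|\le\frac{\kappa_{ii}}{4M},\qquad\sum_{t=1}^T(s^0_{t,i}-s_{t,i})\le\frac{L^2}{2\gamma}.$$

**Lemma 2 (Little optimism on average).** *In every round,*
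$$\sum_iq_i\mathbb E_ts_{t,i}\le\frac{2d}M+2\gamma+L\varepsilon.$$

## 5 Efficient Computation and Confidence Sets

Algorithm 1 lists all policies, and the learner behind Corollary 2 also lists a net of coefficients. We now avoid both lists in the standard case. Let $\Pi$ be any class of policies, where $\pi$ recommends the $\mathcal F_t$-measurable arm $\pi_t$.

**Assumption 3.** We have a full-information learner that can be started in any round. It outputs a distribution $p_t$ on $\mathcal A_t$ and then receives $v_t\in[-1,1]^{\mathcal A_t}$. For every input sequence, every $\pi\in\Pi$ and every $n$, its first $n$ rounds satisfy $\sum_t(v_{t,\pi_t}-p_t'v_t)\le\sqrt{\Lambda n}$.

We enclose a confidence ellipsoid in a polytope and run one learner at each vertex. The identity of the learner that we follow serves as the instrument.

> **Algorithm 2: Reduction to full information**
>
> Set $Q=1+\lceil d\log_2(1+4T^2)\rceil$, $\ell_0=\log(8dT^3/\delta)$, $G=4\sqrt d$, $V=QI$ and $U=0$. In each epoch:
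>
> 1. Set $\hat\beta=V^{-1}U$ and $\mathcal C=\{b:\|b-\hat\beta\|_V^2\le2Q\}$. Let $b_1,\dots,b_{2d}$ be $\hat\beta$ plus or minus the columns of $\sqrt{2dQ}\,V^{-1/2}$.
> 2. Start $2d$ fresh copies of the learner, and a fresh exponential-weights master over the copies.
> 3. In round $t$, draw $J_t$ from the master's distribution $q_t$, and draw an arm from copy $J_t$. Let $x_{t,j}$ be the average feature under copy $j$'s distribution, and let $\bar x_t=\sum_jq_{t,j}x_{t,j}$.
> 4. Give copy $j$ the rewards $b_j'x_{t,a}/G$. Give the master the rewards $b_j'(x_{t,j}-\bar x_t)/(2G)$. Clip both to $[-1,1]$.
> 5. Maintain the following, with sums over the current epoch:
> $$X_j=\sum_tq_{t,j}(x_{t,j}-\bar x_t),\qquad Y_j=\sum_t(\mathbf 1\{J_t=j\}-q_{t,j})y_t,$$
> $$n_j=\sum_tq_{t,j},\qquad\omega_j=6\sqrt{n_j\ell_0}+3\ell_0.$$
> 6. After a round in which $\|X_j\|_{V^{-1}}\ge\omega_j$ for some $j$, pick one such $j$. Add $X_jX_j'/\omega_j^2$ to $V$, add $X_jY_j/\omega_j^2$ to $U$, and begin a new epoch.

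**Theorem 4.** *Consider the standard case with $T\ge2$ and $\delta\in(0,1)$, under Assumptions 1–3. Fix $\pi\in\Pi$. With probability at least $1-\delta$, we have $\beta_0\in\mathcal C$ in every epoch, and*
$$R_T(\pi)\le Cd\sqrt{\Lambda T\log T}+Cd^2(\log T)\sqrt{T\ell_0}.$$

Each round uses $2d$ calls to the learner and $O(d^2|\mathcal A_t|+d^3)$ further operations. The set $\mathcal C$ is valid for instruments of any strength. It need not shrink, because our assumptions do not identify $\beta_0$.

## 6 Nonlinear Structural Functions

Now let $y_{t,a}=f_0(x_{t,a})+e_{t,a}$, where $f_0$ belongs to a known class $\mathcal G$ of functions from a set $\mathcal X$ to $[-1,1]$. We keep the protocol, the bound $|y_{t,a}|\le1$ and Assumption 2. Let $R_T^*(\mathcal G)$ be the minimax regret, and define
$$D=\dim\operatorname{span}(\mathcal G\cup\{1\})-1.$$

**Theorem 5.** *Suppose $2\le D\le\infty$. For every $T$,*
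$$R_T^*(\mathcal G)\le C\sqrt{\min\{D,N\}\,T\log N}.$$
*For all $T$ above a threshold depending on $\mathcal G$ and $N$,*
$$R_T^*(\mathcal G)\ge\tfrac1{16}\sqrt{\min\{D,N\}\,T}.$$

At large horizons, a class is therefore as hard as its linear span, up to a factor $O(\sqrt{\log N})$. The reason is that an endogenous error can erase the link between realized features and rewards. The lower bound uses an unknown constant baseline. The next two results concern finite horizons, and their lower bounds have $\nu_t=0$.

**Proposition 1 (Sobolev classes).** *Let $\mathcal X$ be the $p$-dimensional torus and let $\alpha>p/2$. Let $\mathcal G$ consist of the continuous functions with $|f|\le1$ and $\sum_{\omega\in\mathbb Z^p}(1+\|\omega\|^2)^\alpha|\hat f(\omega)|^2\le1$. Then*
$$R_T^*(\mathcal G)\le CT^{1/2+p/(4\alpha)}\sqrt{\log N}.$$
*If $N\ge T$ and $T$ is large enough, exogenous instances already force regret $cT^{1/2+p/(4\alpha)}$. The constants and the threshold depend only on $p$ and $\alpha$.*

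This exponent is the exogenous lower bound of Scarlett et al. (2017). Estimating $f_0$ with instruments is an ill-posed inverse problem (Newey and Powell, 2003). The regret bound needs no completeness condition and no measure of ill-posedness.

**Proposition 2 (Logistic models).** *Let $\mathcal G=\{x\mapsto\tanh(\beta'x/2):\|\beta\|\le1\}$ on the unit ball of $\mathbb R^d$. For every odd $m$ there is a constant $C_m$ such that, for $d>m$, $N=\binom dm$ and $T\ge C_md^{2m}$,*
$$R_T^*(\mathcal G)\ge\tfrac1{16}\sqrt{NT}.$$
*This holds with i.i.d. rounds, $\nu_t=0$ and known feature distributions.*

*Remark 3.* Since $m$ is arbitrary, no bound of the form $\mathrm{poly}(d,\log N,\log T)\sqrt T$ is possible. On exogenous instances, by contrast, one can run exponential weights on the upper confidence bounds of Filippi et al. (2010). Regret is then at most $C\sqrt{T\log N}$ plus the confidence widths of the played features, whose sum is $\tilde O(d\sqrt T)$.

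## 7 Real-Time Bidding Auctions

In each period an advertiser fixes a bidding plan $a$ and enters many second-price auctions across $d-1$ types of inventory. Let $n_t(a)$ be the vector of impressions won and $g_t(a)$ the total payment. Sales cannot be traced to single impressions, so the advertiser sees only total profit:
$$y_{t,a}=\theta'n_t(a)-g_t(a)+e_t.$$
Here $\theta$ is the unknown effect of advertising, and $e_t$ is base revenue plus a demand shock. Competing bids may depend on $e_t$ and on the advertiser's earlier periods in any way. We assume that they do not react to the current plan.

Suppose the exchange discloses the highest competing bid in every auction. Then $x_{t,a}=(n_t(a),g_t(a))$ can be computed for all plans, and Assumption 2 holds with $\beta_0=(\theta,-1)$. If profits, features and $\theta$ are bounded, Theorem 1 gives regret $O(\sqrt{dT\log N})$ against any $N$ bidding strategies. The constant depends only on those bounds. No model of rival bidding is needed, and neither is an outside instrument such as political advertising.

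## 8 Conclusion

When all features are revealed after the choice, a linear structural equation and an exclusion restriction suffice for the regret rate of the exogenous problem. The learner can construct the instruments it needs. For nonlinear models, the dimension of the linear span determines the cost at large horizons. Two gaps remain: the factor $\sqrt{\log d}$ in Theorem 3, and the extra powers of $d$ in Theorem 4.

## Appendix A. Proof of Main Results

Facts (F1)–(F5) and Lemma 3 are stated in Appendix B.

We first record some properties of a single round of Algorithm 1. The matrix $H$ is symmetric, and its definition gives
$$\sum_jq_jH_{ij}=0,\qquad\sum_jq_jH_{ij}^2=H_{ii},\qquad\sum_iq_iH_{ii}\le d.\tag{1}$$
The first two identities also hold with $\kappa$ in place of $H$. Since $(|v|-M)_+\le v^2/(4M)$,
$$\sum_jq_j|w_{ij}-\kappa_{ij}|\le\frac{\kappa_{ii}}{4M}.\tag{2}$$
Call $i$ *truncated* if $H_{ii}>M^2$. For such $i$, the Cauchy–Schwarz inequality gives
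$$\sum_jq_j|H_{ij}|\le\sqrt{H_{ii}}\le\frac{H_{ii}}M.\tag{3}$$

### Proof of Lemma 1

By Assumption 2, $\mathbb E_t[\beta_0'x_j]=\mu_{t,j}-\nu_t$. Because $\sum_jq_j(1+\kappa_{ij})=1$, the baseline cancels:
$$\mathbb E_t[\beta_0'r_{t,i}]=\mu_{t,i}-\bar\mu_t-\sum_jq_j\kappa_{ij}\mu_{t,j}.$$
The matrix $w$ is $\mathcal F_t$-measurable, and $J$ is conditionally independent of nature's draw. Hence
$$\mathbb E_t[w_{iJ}y_t]=\sum_jq_jw_{ij}\mu_{t,j}.$$
Adding these two equations and using (2) proves the first claim.

For the second, write $b=b_{t,i}$ and $\tilde b=b_{t+1,i}$. The projection satisfies $(b+\gamma r_{t,i}-\tilde b)'(\beta_0-\tilde b)\le0$. Therefore
$$\gamma(\beta_0-\tilde b)'r_{t,i}\le(\tilde b-b)'(\beta_0-\tilde b)\le\tfrac12\left(\|\beta_0-b\|^2-\|\beta_0-\tilde b\|^2\right).$$
The left side equals $\gamma(s^0_{t,i}-s_{t,i})$. Sum over $t$ and use $b_{1,i}=0$. ∎

### Proof of Lemma 2

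Write $b_i=b_{t,i}$ and $r_i=r_{t,i}$. Projection is nonexpansive, so
$$s_{t,i}\le w_{iJ}y_t+b_i'r_i+\gamma\|r_i\|^2.$$
We bound the average of each term.

By (1), $\sum_{i,j}q_iq_jH_{ij}\mu_{t,j}=0$. Using (2) and (3),
$$\sum_iq_i\mathbb E_t[w_{iJ}y_t]\le\sum_{i,j}q_iq_j|w_{ij}-H_{ij}|\le\frac dM.$$

Next let $\rho_i=x_i-\sum_jq_j(1+H_{ij})x_j$. This is the residual of the $q$-weighted least squares regression of $x_i$ on a constant and $Pb_i$. Thus $\sum_iq_i(Pb_i)'\rho_i=0$. Taking residuals commutes with $I-P$ and does not increase the weighted sum of squares. It follows that
$$\sum_iq_i\|\rho_i\|^2\le1,\qquad\sum_iq_i\|(I-P)\rho_i\|^2\le\varepsilon^2.$$
In particular, $\sum_iq_ib_i'\rho_i=\sum_iq_ib_i'(I-P)\rho_i\le L\varepsilon$.

If $i$ is not truncated, then $r_i=\rho_i$. If it is, then $r_i-\rho_i=\sum_jq_jH_{ij}x_j$, so (3) and Assumption 1 give $|b_i'(r_i-\rho_i)|\le H_{ii}/M$. Hence
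$$\sum_iq_ib_i'r_i\le L\varepsilon+\frac dM.$$

Finally, each $r_i$ equals either $\rho_i$ or $x_i-\sum_jq_jx_j$. Both families have weighted sum of squares at most $1$. So $\sum_iq_i\|r_i\|^2\le2$. Adding the three bounds completes the proof. ∎

### Proof of Theorem 1

If $\eta>1/8$, the stated bound exceeds $2T$ and there is nothing to prove. So assume $M\ge1$.

By (1), every $b\in\mathcal B$ satisfies $|b'r_{t,i}|\le2+\sqrt{\kappa_{ii}}$. Also $\mathbb E_tw_{iJ}^2\le\kappa_{ii}\le M^2$. Thus both $s=s_{t,i}$ and $s=s^0_{t,i}$ satisfy
$$\eta|s|\le4\eta M=\tfrac12,\qquad\mathbb E_ts^2\le(2+2\sqrt{\kappa_{ii}})^2\le8(1+\kappa_{ii}).\tag{4}$$
We use the inequality $e^v\le1+v+v^2$, valid for $|v|\le1$.

*Total weight.* Let $u_i=\eta s_{t,i}+10\eta^2\kappa_{ii}$. Since $10\eta^2\kappa_{ii}\le10/64$, we have $|u_i|\le1$ and $\mathbb E_tu_i^2\le16\eta^2+20\eta^2\kappa_{ii}$. Lemma 2 and (1) give
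$$\mathbb E_t\sum_iq_ie^{u_i}\le1+\eta(16\eta d+2\gamma+L\varepsilon)+30\eta^2d+16\eta^2\le e^A,$$
where $A=62\eta^2d+2\eta\gamma+\eta L\varepsilon$. Hence $\mathbb E\sum_iW_{T+1,i}\le Ne^{AT}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_t(\eta s_{t,i}+10\eta^2\kappa_{ii})=\log W_{T+1,i}\le\ell+AT\quad\text{for all }i.\tag{5}$$

*A single policy.* Lemma 1 and (4) give
$$\log\mathbb E_te^{-\eta s^0_{t,i}}\le-\eta(\mu_{t,i}-\bar\mu_t)+10\eta^2\kappa_{ii}+8\eta^2.$$
Apply Markov's inequality to the resulting supermartingale, and take a union bound over $i$. With probability at least $1-\delta/3$,
$$\eta\sum_t(\mu_{t,i}-\bar\mu_t)\le\sum_t(\eta s^0_{t,i}+10\eta^2\kappa_{ii})+8\eta^2T+\ell\quad\text{for all }i.\tag{6}$$

*Combining the bounds.* By (5), (6) and the second part of Lemma 1,
$$\sum_t(\mu_{t,i}-\bar\mu_t)\le\frac{2\ell}\eta+70\eta dT+\frac{L^2}{2\gamma}+2\gamma T+L\varepsilon T\le24\sqrt{dT\ell}+2L\sqrt T+L\varepsilon T.$$
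The Azuma–Hoeffding inequality gives $\sum_t(\bar\mu_t-\mu_{t,a_t})\le\sqrt{2T\ell}$ with probability at least $1-\delta/3$. This proves the first claim.

By Jensen's inequality, (5) and (6) also hold in expectation for each $i$. The last sum has mean zero, which proves the second claim. ∎

### Proof of Corollary 2

An $\mathcal F_t$-measurable distribution on $\mathcal A_t$ can be treated as a new arm. Its feature is the average feature, and its reward is that of an arm drawn from it. Such arms satisfy Assumptions 1 and 2.

By (F4), the unit ball has a $d/\sqrt T$-net $\mathcal N$ with $|\mathcal N|\le(1+2\sqrt T/d)^d$. For each $b\in\mathcal N$, run exponential weights over the $N$ policies with the observed rewards $b'x_{t,a_{t,i}}$. Use these $|\mathcal N|$ learners as the policies in Algorithm 1, with $\delta=1$.

Let $b$ be the net point closest to $\beta_0$, and let $x_t^b$ be the average feature of its learner. By (F1),
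$$\sum_t\beta_0'(x_{t,a_{t,i}}-x_t^b)\le C\sqrt{T\log N}+2d\sqrt T.$$
By Assumption 2, the expectation of the left side is that learner's expected regret against policy $i$. Theorem 1 bounds our expected regret against that learner by $26\sqrt{dT\log(3|\mathcal N|)}+2\sqrt T$. Add the two bounds. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1 and Corollary 2. For the lower bounds we use three exogenous families with rewards in $\{\pm1\}$. We duplicate policies to reach $N$, and we put zeros in unused coordinates and rounds.

*Family 1: $d\le N<2^d$.* Let
$$m=\min\{\lfloor\log N/\log d\rfloor,\lfloor d/2\rfloor\},\qquad n=\lfloor d/m\rfloor.$$
Then $n\ge2$, $n^m\le N$, $m^2n\le T$ and $m\ge c\log N/\log d$. For $a\in[n]^m$, let $v_a\in\mathbb R^{mn}$ concatenate the $m$ corresponding basis vectors of $\mathbb R^n$.

Take $x_{t,a}=v_a/\sqrt m$ and $\beta_0=\sqrt m\,\Delta v_\sigma$, with $\Delta$ as in Lemma 3. Then $\|\beta_0\|=m\Delta\le1$. Using the constant policies, Lemma 3 gives regret at least
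$$\frac{m\sqrt{nT}}{16}\ge c\sqrt{\frac{dT\log N}{\log d}}.$$
This suffices because $\Psi\le2\sqrt{dT\log N}$.

*Family 2: $N\ge2^d$.* We adapt the phased construction of Li et al. (2019). Let $m=d-1$ and
$$B=\min\{\lfloor d^{-1}\log_2N\rfloor,\ 1+\lfloor\log_{32}(T/d^2)\rfloor\},\qquad n=\lfloor T/B\rfloor,\qquad\Delta=\frac1{16\sqrt n}.$$
Draw $\sigma^1,\dots,\sigma^B$ independently and uniformly from $\{\pm1\}^m$. Set
$$\theta_l=m^{-1/2}\sum_{r\le l}4^{-r}\sigma^r,\qquad\beta_0=(\theta_B,1/2).$$
Then $\|\theta_l\|\le1/3$, so $\|\beta_0\|\le1$.

There are $B$ phases of $n$ rounds. In phase $l$, arm $a\in\{\pm1\}^m$ has feature
$$x_{t,a}=\Delta\sqrt m\,4^l\,(a,\,-2a'\theta_{l-1}).$$
Since $n\ge T/(2B)\ge d^216^{B-1}/2$, all features have norm at most $1/2$. The policies are the $2^{mB}\le N$ ways to choose one arm per phase.

The mean reward in phase $l$ is $\Delta\sum_{r\ge l}4^{l-r}a'\sigma^r$. The best arm is $\sigma^l$, and each wrong coordinate costs at least $4\Delta/3$.

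Flipping $\sigma^l_j$ leaves the features unchanged through phase $l$. It changes the mean rewards in phase $r\le l$ by $2\Delta4^{r-l}$. By (F5), the divergence between the two histories through phase $l$ is at most $8n\Delta^2\cdot16/15<1/2$. By Pinsker's inequality, the learner's coordinate $j$ is therefore wrong with probability at least $1/4$ in each round of phase $l$. The average regret is at least
$$\frac{Bnm\Delta}3\ge cd\sqrt{BT}\ge c\sqrt{dT\min\{\log N,\ d\log(2+T/d^2)\}}.$$

*Family 3.* Use $B=\lfloor\log_2N\rfloor\le T$ phases of $n=\lfloor T/B\rfloor$ rounds. There are two arms with scalar features $\xi_t$ and $-\xi_t$, and $y_{t,a}=x_{t,a}$. In phase $l$, the $\xi_t$ are independent signs with mean $\sigma_l\Delta$. Here the $\sigma_l$ are independent uniform signs and $\Delta=1/(4\sqrt n)$. The policies again choose one arm per phase.

Flipping $\sigma_l$ gives divergence at most $8n\Delta^2=1/2$. So the learner errs with probability at least $1/4$ in each round, at cost $2\Delta$. The average regret is at least $B\sqrt n/8\ge c\sqrt{T\log N}$.

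Families 2 and 3 together give $R_T^*\ge c\Psi$ when $N\ge2^d$. ∎

### Proof of Theorem 4

*Number of epochs.* We use a volume argument of the kind in Jiang et al. (2017). Each update at least doubles $\det V$ and adds a matrix of norm at most $4T^2$. After $Q$ updates we would have $2^Q\le(1+4T^2)^d$, which is false. So there are at most $Q$ epochs.

*Confidence sets.* Define
$$\xi_{t,j}=(\mathbf 1\{J_t=j\}-q_{t,j})y_t-q_{t,j}\beta_0'(x_{t,j}-\bar x_t).$$
Assumption 2 gives $\mathbb E_t\xi_{t,j}=0$. Also $|\xi_{t,j}|\le3$ and $\mathbb E_t\xi_{t,j}^2\le9q_{t,j}$. Thus, for each $r\in[T]$,
$$\mathbb E_t\exp(\pm\xi_{t,j}/(3r))\le\exp(q_{t,j}/r^2).$$
Take a union bound over the sign, $j$, $r$ and all time intervals. With probability at least $1-\delta/2$, every such choice satisfies
$$\Big|\sum_t\xi_{t,j}\Big|\le\frac3r\sum_tq_{t,j}+3r\ell_0.$$
We work on this event. Taking $r=\lceil\sqrt{n_j/\ell_0}\rceil$ gives $|Y_j-\beta_0'X_j|\le\omega_j$ at all times.

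The estimate $\hat\beta$ minimizes
$$F(b)=Q\|b\|^2+\sum\frac{(Y-b'X)^2}{\omega^2},$$
where the sum is over past updates. Hence $\|\beta_0-\hat\beta\|_V^2=F(\beta_0)-F(\hat\beta)\le2Q$, so $\beta_0\in\mathcal C$.

Since $\|v\|_1\le\sqrt d\,\|v\|$, the set $\mathcal C$ lies in the convex hull of the $b_j$. Since $V\succeq QI$, we also have $\|b_j\|\le1+\sqrt2+\sqrt{2d}\le G$. So no reward is clipped.

*Regret in one epoch.* Consider an epoch of length $n$. Convexity, Assumption 3 and (F1) give
$$\begin{aligned}\sum_t\beta_0'(x_{t,\pi_t}-\bar x_t)&\le\max_j\sum_tb_j'(x_{t,\pi_t}-\bar x_t)\\&\le G\sqrt{\Lambda n}+\max_j\sum_tb_j'(x_{t,j}-\bar x_t)\\&\le G\sqrt{\Lambda n}+CG\sqrt{n\log(2d)}+\sum_jb_j'X_j.\end{aligned}$$
We have $\sum_jX_j=0$ and $\sum_jn_j=n$. The last round changes $\|X_j\|_{V^{-1}}$ by at most $2$, so $\|X_j\|_{V^{-1}}\le\omega_j+2$. Therefore
$$\sum_jb_j'X_j=\sum_j(b_j-\hat\beta)'X_j\le\sqrt{2dQ}\sum_j(\omega_j+2)\le C\sqrt{dQ}\left(\sqrt{dn\ell_0}+d\ell_0\right).$$

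*Summing over epochs.* The epoch lengths satisfy $\sum\sqrt n\le\sqrt{QT}$. Hence
$$\sum_{t=1}^T\beta_0'(x_{t,\pi_t}-\bar x_t)\le C\left(\sqrt{dQ\Lambda T}+dQ\sqrt{T\ell_0}+(dQ)^{3/2}\ell_0\right).$$
If $dQ\ell_0\le T$, the third term is at most the second. Otherwise the second term exceeds $T$, and the regret claim is trivial.

The left side differs from $R_T(\pi)$ by a martingale with increments bounded by $4$. By the Azuma–Hoeffding inequality, this adds at most $C\sqrt{T\ell_0}$ with probability at least $1-\delta/2$. Substituting $Q\le Cd\log T$ completes the proof. ∎

### Proof of Theorem 5

*Upper bound.* If $N\le D$, treat the policies as arms and apply (F2). Otherwise let $\mathcal V=\operatorname{span}(\mathcal G\cup\{1\})$. By (F3), $\mathcal V$ has an inner product with
$$\|f\|_\infty\le\|f\|\le\sqrt{D+1}\,\|f\|_\infty.$$
Evaluation at a point is then represented by a vector of norm at most $1$. Use this vector as the feature. Apply Theorem 1 with $\mathcal B=\{f\in\mathcal V:\|f\|_\infty\le1\}$, $d=D+1$ and $L=\sqrt{D+1}$.

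*Lower bound.* Let $n=\min\{D,N\}$. Choose $f_1,\dots,f_n\in\mathcal G$ so that $1,f_1,\dots,f_n$ are linearly independent. They remain independent on some set of $n+1$ points. On that set there are signed measures $\lambda_1,\dots,\lambda_n$ of total mass zero with
$$\int f_i\,d\lambda_j=\mathbf 1\{i=j\}.$$

Let $\lambda_0$ be uniform on the same points, and let $\Delta=\frac14\sqrt{n/T}$. For large $T$, each $\lambda_0+\Delta\lambda_j$ is a probability measure. Draw the feature of arm $j$ from it.

When $f_0=f_\sigma$, let the reward of arm $j$ be a sign with mean $\Delta\mathbf 1\{j=\sigma\}$, independent of all features. Then
$$\mathbb E_t[y_{t,j}-f_\sigma(x_{t,j})]=-\int f_\sigma\,d\lambda_0$$
for every $j$, so Assumption 2 holds. The law of the features does not depend on $\sigma$. Lemma 3, with one coordinate and the constant policies, gives the result. ∎

### Proof of Proposition 1

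*Upper bound.* In the Sobolev space, evaluation at any point has squared norm $A^2=\sum_\omega(1+\|\omega\|^2)^{-\alpha}<\infty$. Use the representer of evaluation divided by $A$ as the feature, with $\mathcal B=A\mathcal G$ and $L=A$.

Let $P$ project onto the frequencies with $\|\omega\|_\infty\le K$. Then $d=(2K+1)^p$ and $\varepsilon\le CK^{p/2-\alpha}$. Apply Theorem 1 with $K=\lceil T^{1/(2\alpha)}\rceil$.

*Lower bound.* Place $n=K^p$ arms on a regular grid. Let $f_0$ be a smooth bump of height $\Delta=\frac14\sqrt{n/T}$, centered at one grid point and supported in its cell. By scaling, its Sobolev norm is at most $C\Delta K^{\alpha-p/2}\le CK^\alpha/\sqrt T$.

This is at most $1$ for $K=\lfloor cT^{1/(2\alpha)}\rfloor$ with $c$ small. For large $T$ we have $2\le n\le T\le N$. Lemma 3 gives regret at least $\sqrt{nT}/16$. ∎

### Proof of Proposition 2

We use parities, as in lower bounds for statistical queries (Kearns, 1998). Let $\phi(v)=\tanh(v/2)$. Its odd derivatives at $0$ are nonzero. So there is $h\in(0,1]$, depending only on $m$, such that $\phi^{(m)}$ is bounded away from zero on $[-h,h]$.

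Index both arms and hypotheses by the $m$-element subsets of $[d]$. Hypothesis $S$ has coefficient $h\mathbf 1_S/\sqrt m$ and structural function $f_S$. Features have the form $x=\xi/\sqrt d$ with $\xi\in\{\pm1\}^d$.

Put $\tau=h/\sqrt{md}$. For uniform $\xi$, integrating one coordinate at a time gives
$$g:=\mathbb E\Big[f_S(x)\prod_{i\in S}\xi_i\Big]=2^{-m}\int_{[-\tau,\tau]^m}\phi^{(m)}(v_1+\dots+v_m)\,dv.$$
Since $m\tau\le h$, we have $|g|\ge c_md^{-m/2}$ for some $c_m>0$. Also $\mathbb Ef_S(x)=0$ because $\phi$ is odd. For $A\ne S$ we have $\mathbb E[f_S(x)\prod_{i\in A}\xi_i]=0$, because $A$ contains an index outside $S$.

Let $\Delta=\frac14\sqrt{N/T}$. For a suitable $C_m$, the condition $T\ge C_md^{2m}$ gives $\Delta\le|g|$ and $T\ge N$. Arm $A$ draws $\xi$ with density
$$1+\frac\Delta g\prod_{i\in A}\xi_i$$
relative to the uniform law. The mean of $f_S$ on this arm is $\Delta\mathbf 1\{A=S\}$.

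Let the reward be a sign with the same mean, independent of all features. Then $\nu_t=0$, and the feature laws do not depend on $S$. Apply Lemma 3 with one coordinate and $n=N$. ∎

## Appendix B. Auxiliary Lemmas

We use the following standard facts.

**(F1)** Exponential weights over $N\ge2$ experts, with a decreasing learning rate, has regret at most $C\sqrt{n\log N}$ after $n$ rounds. This holds for every $n$ and every reward sequence in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3).

**(F2)** EXP3 on $N\ge2$ arms with rewards in $[-1,1]$ has expected regret at most $C\sqrt{NT\log N}$ against each fixed arm. The rewards may be chosen adaptively (Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapter 11).

**(F3)** For any norm $\|\cdot\|_*$ on an $n$-dimensional real space, there is a Euclidean norm with $\|v\|_*\le\|v\|\le\sqrt n\,\|v\|_*$ (John, 1948).

**(F4)** The unit ball of $\mathbb R^d$ contains a $\rho$-net with at most $(1+2/\rho)^d$ points.

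**(F5)** For random signs with means $u,v\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(u-v)^2/(1-v^2)\le2(u-v)^2$.

The last lemma is the usual multi-task bandit bound (see Lattimore and Szepesvári, 2020, Chapter 24). We prove the form used above.

**Lemma 3.** *Let $n\ge2$, $m\ge1$, $T\ge m^2n$ and $\Delta=\frac14\sqrt{n/T}$. Draw $\sigma$ uniformly from $[n]^m$. Suppose each pull of arm $a\in[n]^m$ gives an independent sign with mean $\Delta\sum_l\mathbf 1\{a_l=\sigma_l\}$. Suppose any other observations are jointly independent of $\sigma$ and the potential rewards. Then every learner has expected regret at least $m\sqrt{nT}/16$ against arm $\sigma$.*

*Proof.* All means lie in $[0,1/4]$. Fix a coordinate $l$ and the other coordinates of $\sigma$. Let $\mathbb E^j$ denote expectation when $\sigma_l=j$, and let $\mathbb E^0$ denote expectation when the $l$th term is removed from the mean. Let $T_j$ count the rounds with $a_l=j$.

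The chain rule, (F5) and Pinsker's inequality give
$$\mathbb E^jT_j\le\mathbb E^0T_j+T\Delta\sqrt{\mathbb E^0T_j}.$$
The average of the right side over $j\in[n]$ is at most $T/n+T\Delta\sqrt{T/n}\le3T/4$. So coordinate $l$ contributes at least $\Delta T/4$ to the expected regret. Summing over $l$ proves the lemma. ∎
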